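\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pf}{\par\noindent\underline{Proof:} }
\newcommand{\fin}{ q.e.d.\par\medskip}

\title{One third of the optimal decrease: non-convex quadratic functions with logarithmic barriers beyond the convexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function plus logarithmic barriers for a box and a trust-region can be minimized in weakly polynomial time when the barriers make the sum convex. We ask what fraction of the optimal decrease can still be obtained when they do not.

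For a box centred at the current iterate we determine this fraction exactly, assuming $\mathsf P\neq\mathsf{NP}$. At the convexity threshold it jumps from $1$ to a constant of at most $1/3$. It then stays at that constant, however much negative curvature is added. When box and trust-region coincide, the constant equals $1/3$ precisely if the positive curvature of the quadratic is at most twice the curvature of the barrier at the centre.

For a box that is not centred we find a second threshold. Below it a constant fraction can be obtained, and above it none can.
\end{abstract}

\section{Introduction}
\subsection{Problem statement}

Neuenhofen \cite{Neu} studies the minimization of
\[
\tfrac12x\T Qx+c\T x-\sum_{j=1}^n\Big(\tau_F\log\big((x_j-x_{\mathsf L,j})(x_{\mathsf R,j}-x_j)\big)+\pi_F\log(\Delta^2-x_j^2)\Big).
\]
He gives a weakly polynomial method under the condition that half of the first barrier already convexifies the quadratic. We consider what happens when even both barriers together fall short.

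We fix positive rational constants $\tau_F,\pi_F,\Delta,\rho_-,\rho_+$ and take $x_{\mathsf L,j}=-\rho_-$ and $x_{\mathsf R,j}=\rho_+$. The box is \emph{centred} if $\rho_-=\rho_+=:\rho$. Let $b$ be the scalar barrier
\[
-\tau_F\log\big((\rho_-+x)(\rho_+-x)\big)-\pi_F\log(\Delta^2-x^2)
\]
minus its tangent at $0$, and let $I\ni0$ be the open interval on which all four slacks are positive. Absorbing the tangent into $c$ and dropping a constant, the problem reads
\[
\min_{x\in I^n}\quad\Phi(x):=\tfrac12x\T Qx+c\T x+\sum_{j=1}^nb(x_j).
\]
We have $\Phi(0)=0$, so the optimal decrease is $\opt:=-\min\Phi\ge0$.

For fixed rational numbers $\lambda>0$ and $\Lambda\ge0$, let $\cQ(\lambda,\Lambda)$ be the class of instances with rational $Q,c$ and
\[
-\lambda\cdot\mathrm{Id}\preceq Q\preceq\Lambda\cdot\mathrm{Id}.
\]
We also allow $\lambda=\infty$.

\begin{defn}[Attainable fraction]
A fraction $a>0$ is attainable on $\cQ(\lambda,\Lambda)$ if a deterministic algorithm returns, for every instance and every $\tol\in(0,1)$, a rational $\hat x\in I^n$ with
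\[
-\Phi(\hat x)\ge a\cdot\opt-\tol,
\]
in time polynomial in the input length and $\log(1/\tol)$.
\end{defn}

\subsection{Results and their interpretation}

Let $G$ be a standard normal variable. We define
\begin{align}
h(z)&:=\max_{x\in I}\big\{xz-b(x)-\tfrac\Lambda2x^2\big\},\notag\\
r&:=\sup\big\{a>0\ :\ \E h(\sqrt a\,zG)\ge a\,h(z)\ \text{ for all }z>0\big\}.\label{eq:r}
\end{align}
The number $r$ depends on the barrier and on $\Lambda$, but not on $\lambda$.

\begin{thm}\label{thm:main}
Let the box be centred, and put $\lambda_c:=b''(0)=2\tau_F/\rho^2+2\pi_F/\Delta^2$. Then $0<r\le1/3$, and the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\le\lambda_c$, the fraction $1$ is attainable on $\cQ(\lambda,\Lambda)$.
\item[(b)] Every fraction $a<r$ is attainable on $\cQ(\infty,\Lambda)$.
\item[(c)] If $\lambda>\lambda_c$, no fraction $a>r$ is attainable on $\cQ(\lambda,\Lambda)$ unless $\mathsf P=\mathsf{NP}$. This holds even for $c=0$.
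\end{enumerate}
\end{thm}

\begin{thm}\label{thm:value}
Let $\rho_-=\rho_+=\Delta$.
\begin{enumerate}
\item[(a)] If $\Lambda\le2\lambda_c$, then $r=1/3$, and $1/3$ itself is attainable on $\cQ(\infty,\Lambda)$.
\item[(b)] If $\Lambda>2\lambda_c$, then $r<1/3$.
\item[(c)] As $\Lambda/\lambda_c\to\infty$, we have $r\sim1/\big(2\log(\Lambda/\lambda_c)\big)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:off}
Let the box be not centred, and put $\lambda_*:=\inf_{x\in I\setminus\{0\}}2b(x)/x^2$. If $\lambda<\lambda_*$, some positive fraction is attainable on $\cQ(\lambda,\Lambda)$. If $\lambda>\lambda_*$, none is, unless $\mathsf P=\mathsf{NP}$.
\end{thm}

For a centred box, $\Phi$ is convex exactly when $Q\succeq-\lambda_c\cdot\mathrm{Id}$. The condition of \cite{Neu} reads $Q\succeq-(\tau_F/\rho^2)\cdot\mathrm{Id}$. Part (a) of Theorem~\ref{thm:main} is therefore ordinary convex optimization. Parts (b) and (c) say that barriers which almost convexify the problem allow no better guarantee than barriers which are far from doing so. Once convexity is lost, the upper end of the spectrum of $Q$ decides the answer.

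For a box that is not centred, the convexity threshold is $\min b''$, and we will see that $\min b''<\lambda_*<b''(0)$.

\subsection{Motivation of the problem}

In \cite{Neu} the minimizer of $\Phi$ serves as a trust-region step from the current iterate $x=0$. Such a step need not be exact. A classical requirement is that it realizes a fixed fraction of the best possible decrease of the model \cite{MS}. Our theorems say for which fractions this can be demanded of the barrier model. Three lines of earlier work are related.

\paragraph{On a box without barriers,} Nesterov \cite{Nes} obtains the fraction $2/\pi$ for concave quadratic forms. Bri\"et, Regev and Saket \cite{BRS} prove that improving on this is $\mathsf{NP}$-hard. For indefinite forms, truncated Gaussian rounding gives a fraction of order $1/\log n$ \cite{NRT,CW}; see also \cite{KO}. By Theorem~\ref{thm:value}, a barrier of any positive weight lowers the fraction for concave forms from $2/\pi$ to $1/3$.

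\paragraph{On $\ell_p$-balls} with $p>2$, the approximation threshold for quadratic forms is $(\E|G|^p)^{2/p}$. This is due to Kindler, Naor and Schechtman \cite{KNS} and to Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, and it is the work closest to ours. For $p=4$ it yields the factor $\E G^4=3$ for the objective $x\T Ax-\|x\|_4^4$. A Taylor expansion of $b$ thus suggests the bound $r\le1/3$. It says nothing about long steps, and by Theorem~\ref{thm:value}(b) the value it suggests can be wrong. General norms are treated in \cite{BLN}, without sharp constants.

\paragraph{For stationary points,} Hinder and Ye \cite{HY} bound the iterations of non-convex barrier methods. Finding a KKT point of a quadratic program on a box is $\mathsf{CLS}$-complete \cite{FGHS}, already with two negative eigenvalues \cite{KPP}. These results do not compare the decrease with the optimal one.

\paragraph{New approach.} We take Gaussian rounding from \cite{Nes,KNS} and the encoding of Label Cover as a subspace from \cite{GRSW,BRS}. The barrier objective is not homogeneous and has a linear term, so three further ingredients are needed. The constant \eqref{eq:r} compares all scales at once. The rounding shrinks first and second moments by the same factor, so that the linear term costs nothing. Finally, a padding argument moves the hard instances arbitrarily close to the convexity threshold.

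\section{Preliminaries}
\subsection{Notation and definitions}

We write
\[
\phi(x):=b(x)+\tfrac\Lambda2x^2,\quad M:=\Lambda\cdot\mathrm{Id}-Q\succeq0,\quad\beta:=\Lambda+b''(0),\quad R:=\sup_{x\in I}|x|.
\]
Then
\begin{equation}\label{eq:dc}
-\Phi(x)=\tfrac12x\T Mx-c\T x-\sum_j\phi(x_j).
\end{equation}
The function $h$ is the convex conjugate of $\phi$, and $h'$ is the inverse of the analytic bijection $\phi':I\to\R$. Hence $h$ is convex, analytic, non-negative and $R$-Lipschitz, with $h(0)=h'(0)=0$ and $h''(0)=1/\beta$.

\subsection{Tools for rounding}

In this subsection the box is centred. Then $\phi$ is even, and its Taylor coefficients of orders $2,4,6,\dots$ are positive. So $h$ is even, and $h''=1/\phi''(h')$ decreases strictly on $[0,\infty)$. It follows that
\[
H(s):=h(\sqrt s)
\]
is increasing and strictly concave. In particular $H(s)/s$ decreases strictly, from the limit $1/(2\beta)$ at $s=0$. Moreover $h(z)/|z|\to R$ as $|z|\to\infty$, and
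\begin{equation}\label{eq:taylor}
h(z)=\frac{z^2}{2\beta}-\omega z^4+O(z^6),\qquad\omega:=\frac{b''''(0)}{24\beta^4}>0.
\end{equation}
The remainder bound holds on all of $\R$, because $h$ grows linearly.

\begin{lem}\label{lem:r}
We have $0<r\le1/3$. The inequality in \eqref{eq:r} holds for $a=r$, and it holds strictly for $0<a<r$.
\end{lem}
\pf For fixed $z>0$, the quotient $\E h(\sqrt a\,zG)/a$ is continuous and strictly decreasing in $a$. This gives the second claim. By \eqref{eq:taylor},
\[
\E h(\sqrt a\,zG)-a\,h(z)=\omega a(1-3a)z^4+O(z^6),
\]
so $r\le1/3$. For $a=1/4$ this difference is positive for small $z$. It is also positive for large $z$, because $\sqrt a\,\E|G|>a$. On the remaining compact interval, the quotient increases to $z^2/(2\beta)>h(z)$ as $a\searrow0$. The convergence is uniform by Dini's theorem, so $r>0$.\fin

The next lemma extends \eqref{eq:r} to variables with a non-zero mean and with limited randomness.

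\begin{lem}\label{lem:signs}
For every $a\in(0,r)$ there is an integer $k\ge6$ with the following property. Let $Y=\nu+u\T\xi$, where $\nu\in\R$, the entries of $\xi$ are $k$-wise independent uniform signs, and $\|u\|_\infty\le\|u\|_2/k$. Then
\begin{equation}\label{eq:key}
\E h(Y)\ge a\,H(\E Y^2/a).
\end{equation}
\end{lem}
\pf We first show that \eqref{eq:key} holds strictly for every Gaussian $Y$ with $S:=\E Y^2>0$. Put $\Psi(\nu,s):=\E h(\nu+\sqrt sG)$ for $\nu,s\ge0$. Convolution with a Gaussian preserves the class of even functions that decrease on $[0,\infty)$. Hence $\Psi_{\nu\nu}$ decreases in $\nu$. As $\Psi_\nu(0,s)=0$, we get $\Psi_\nu\ge\nu\Psi_{\nu\nu}$. The heat equation $\Psi_s=\Psi_{\nu\nu}/2$ gives
\[
\frac{d}{d\nu}\Psi(\nu,S-\nu^2)=\Psi_\nu-\nu\Psi_{\nu\nu}\ge0.
\]
Therefore $\E h(Y)\ge\E h(\sqrt SG)>aH(S/a)$, by Lemma~\ref{lem:r} with $z=\sqrt{S/a}$.

Now suppose that for every $k\ge6$ some $Y_k$ violates \eqref{eq:key}. Put $S_k:=\E Y_k^2>0$ and $U_k:=Y_k/\sqrt{S_k}$. The moments of $Y_k$ up to order $k$ are those obtained with fully independent signs. In particular $\E U_k^4\le3$ and $\E U_k^6\le15$. Along a subsequence, $S_k\to S\in[0,\infty]$, and all moments of $U_k$ converge to those of a Gaussian $U$ with $\E U^2=1$, possibly a constant one. Then $U_k\to U$ in law. There are three cases.

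If $0<S<\infty$, then $\E h(Y_k)\to\E h(\sqrt SU)$, which contradicts the strict inequality above.

If $S=0$, then \eqref{eq:taylor} gives
\[
\E h(Y_k)-aH(S_k/a)\ge\omega(1/a-3)S_k^2-O(S_k^3).
\]
This is eventually positive, because $a<1/3$.

If $S=\infty$, we use $\E|U_k|\ge(\E U_k^4)^{-1/2}\ge1/\sqrt3$, which follows from H\"older's inequality. It gives $\liminf\E h(Y_k)/\sqrt{S_k}\ge R/\sqrt3$. But $aH(S_k/a)/\sqrt{S_k}\le R\sqrt a<R/\sqrt3$.

Each case is contradictory.\fin

For fixed $k$, a sample space of $N$ many $k$-wise independent uniform signs can be listed in time polynomial in $N$ \cite{ABI}.

\subsection{Tools for hardness}

Here the box need not be centred. We use two results from the literature. The first is the $L^1$ Berry--Esseen bound \cite{Gol}. If $X_i$ are independent and centred with total variance $s^2>0$, and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:BE}
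\Big|\E f\Big(\sum_iX_i\Big)-\E f(sG)\Big|\le\frac1{s^2}\sum_i\E|X_i|^3\le\max_i\|X_i\|_\infty.
\end{equation}

The second concerns Label Cover. An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $u$ of $e$, a map $p_{eu}:[\ell]\to[\ell']$. A labelling $A:V\to[\ell]$ satisfies $e=uu'$ if $p_{eu}(A(u))=p_{eu'}(A(u'))$.

\begin{thm}[\cite{GRSW}, as stated in {\cite[Theorem 2.1]{BRS}}]\label{thm:LC}
For all $\zeta,\gamma>0$ there are integers $\ell,\ell'$, and an integer $t$ depending only on $\zeta$, such that it is $\mathsf{NP}$-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies less than a $\zeta$-fraction. The instances have these properties.
\begin{enumerate}
\item For each vertex $u$ and labels $i\ne i'$, at most a $\gamma$-fraction of the edges $e$ at $u$ have $p_{eu}(i)=p_{eu}(i')$.
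\item Every fibre of every $p_{eu}$ has at most $t$ elements.
\item Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{enumerate}
\end{thm}

From these we obtain the form of hardness that we need. The decoding step in the proof is that of \cite[Section 3.3]{BRS}, repeated here for completeness.

\begin{lem}\label{lem:subspace}
Let $Z$ be a centred, non-constant random variable with finitely many rational values and rational probabilities. For $\kappa>0$ put
\[
g_\kappa:=\sup_{s\ge0}\big\{\E h(\sqrt sG)-\kappa s\big\}\ge0.
\]
For every $\varepsilon>0$ it is $\mathsf{NP}$-hard, given a rational subspace $\cL\subset\R^n$, to distinguish the following cases.
\begin{itemize}
\item[] \emph{Yes:} the entries of some $z\in\cL$ have the law of $Z$ as their empirical distribution.
\item[] \emph{No:} every $z\in\cL$ satisfies $\sum_j\big(h(z_j)-\kappa z_j^2\big)\le(g_\kappa+\varepsilon)n$.
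\end{itemize}
\end{lem}
\pf Let $\eta>0$ be small, and apply Theorem~\ref{thm:LC} with $\zeta:=\eta^{10}/64$ and $\gamma:=\eta^{10}/(1024t^4)$. Call a family $(v_u)_{u\in V}$ of vectors in $\R^\ell$ \emph{consistent} if
\[
\sum_{i\in p_{eu}^{-1}(l)}v_u(i)=\sum_{i\in p_{eu'}^{-1}(l)}v_{u'}(i)\qquad\text{for all }e=uu'\in E,\ l\in[\ell'].
\]
Realize $Z$ on a finite set $\Theta$ with the uniform measure. Let $\cL$ consist of the vectors
\[
z_{u,\theta}=\sum_{i=1}^\ell v_u(i)Z(\theta_i),\qquad(u,\theta)\in V\times\Theta^\ell,
\]
with $(v_u)$ consistent. As $\ell$ is constant, this takes polynomial time. If a labelling $A$ satisfies all edges, the unit vectors $v_u=e_{A(u)}$ are consistent, and we are in the Yes case.

Now assume that every labelling satisfies less than a $\zeta$-fraction of the edges. For a consistent family, let $V_0$ be the set of vertices with $\|v_u\|_\infty\ge\eta$ and $\|v_u\|_2\le1/\eta$. We claim that $|V_0|<\eta|V|$.

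Suppose not. For $u\in V_0$ put
\[
A_u:=\{i:|v_u(i)|\ge\eta/2\},\qquad A_u':=\{i:|v_u(i)|\ge\eta/(4t)\}.
\]
Then $|A_u|\le4/\eta^4$ and $|A_u'|\le16t^2/\eta^4$. Call an edge $e=uu'$ inside $V_0$ good if $p_{eu}$ is injective on $A_u'$ and $p_{eu'}$ is injective on $A_{u'}'$. By properties 1 and 3, the fraction of good edges in $E$ is at least
\[
\eta^2/2-\gamma(16t^2/\eta^4)^2=\eta^2/4.
\]
On a good edge, choose $i$ with $|v_u(i)|\ge\eta$. The sum of $v_u$ over the fibre of $i$ has modulus at least $3\eta/4$. By consistency, so has the sum of $v_{u'}$ over the corresponding fibre. That fibre meets $A'_{u'}$ at most once, and its other entries contribute at most $\eta/4$. Hence it meets $A_{u'}$. Independent uniform labels from the sets $A_u$ therefore satisfy an expected fraction of at least $(\eta^2/4)(\eta^4/4)^2=\zeta$ of the edges. This contradiction proves the claim.

Let $\sigma^2:=\E Z^2$, and let $Z_i$ be independent copies of $Z$. The mean of $h(z_j)-\kappa z_j^2$ over all coordinates equals the mean over $u$ of
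\[
F(v_u):=\E h\Big(\sum_iv_u(i)Z_i\Big)-\kappa\sigma^2\|v_u\|_2^2.
\]
We always have $F(v)\le R\sigma\|v\|_2-\kappa\sigma^2\|v\|_2^2\le R^2/(4\kappa)$. For small $\eta$, the same bound gives $F(v)\le0$ whenever $\|v\|_2>1/\eta$. If $\|v\|_\infty<\eta$, then \eqref{eq:BE} gives $F(v)\le g_\kappa+R\|Z\|_\infty\eta$. By the claim, the mean is at most
\[
g_\kappa+\eta\big(R\|Z\|_\infty+R^2/(4\kappa)\big).
\]
For small $\eta$ this is the No case.\fin

\section{The method}

In this section the box is centred. We fix a rational $a\in(0,r)$ and the integer $k$ of Lemma~\ref{lem:signs}. The method has three phases. The first solves a convex relaxation, the second builds a list of trial points, and the third maps each trial point into $I^n$.

\subsection{Phase 1}

We maximize
\begin{equation}\label{eq:sdp}
\val(\bar x,X):=\tfrac12\langle M,X\rangle-c\T\bar x-\sum_j\phi\big(\sqrt{X_{jj}}\big)
\end{equation}
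subject to $X\succeq\bar x\bar x\T$ and $X_{jj}<R^2$. The objective is concave, because
\[
\phi(\sqrt s)=\tfrac\Lambda2s-\tau_F\log(1-s/\rho^2)-\pi_F\log(1-s/\Delta^2).
\]
By \eqref{eq:dc}, $\val(x,xx\T)=-\Phi(x)$. Hence the supremum is at least $\opt$.

Since $\val(0,0)=0$, multiplying a feasible point by $1-\eta$ retains at least the share $1-\eta$ of its value. So we may impose $X_{jj}\le(1-\eta)R^2$, with $\eta$ of polynomial bit length. On this convex body the objective has a Lipschitz constant of polynomial bit length. The ellipsoid method \cite[Chapter 4]{GLS} then finds a rational point with
\[
\val(\bar x,X)\ge\opt-\tol/4.
\]
Mixing with the interior point $(0,\tfrac12R^2\cdot\mathrm{Id})$ ensures exact feasibility.

If $\lambda\le\lambda_c$, then $\Phi$ is convex, and the same argument applies directly to $-\Phi$. This proves Theorem~\ref{thm:main}(a).

For the analysis we define $\zeta_j\ge0$ by
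\[
\zeta_j^2:=(MXM)_{jj}-2c_j(M\bar x)_j+c_j^2.
\]

\begin{lem}\label{lem:dual}
We have $\val(\bar x,X)\le\sum_jh(\zeta_j)-\tfrac12\langle M,X\rangle$.
\end{lem}
\pf Let $w$ be a random vector with $\E w=\bar x$ and $\E ww\T=X$. Then $\zeta_j^2=\E(Mw-c)_j^2$. The inequalities of Cauchy--Schwarz and Fenchel--Young give
\[
\E\,w_j(Mw-c)_j\le\sqrt{X_{jj}}\,\zeta_j\le\phi\big(\sqrt{X_{jj}}\big)+h(\zeta_j).
\]
The left-hand sides sum to $\langle M,X\rangle-c\T\bar x$. Inserting this into \eqref{eq:sdp} gives the claim.\fin

\subsection{Phase 2}

We construct a random vector $y$ with
\begin{equation}\label{eq:moments}
\E y=a\bar x,\qquad\E yy\T=aX.
\end{equation}
Its covariance must be $aX-a^2\bar x\bar x\T$, which is positive semidefinite because $a\le1$.

This matrix can be written as $BB\T$ with a rational matrix $B$, in polynomial time. Indeed, symmetric elimination writes it as $\sum_id_iv_iv_i\T$ with rational $d_i>0$. Each $d_i=p/q=pq/q^2$ is a sum of $O(1+\log pq)$ rational squares, by the binary expansion of $pq$.

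We then replace each column of $B$ by $k^2$ copies of itself, each divided by $k$. This leaves $BB\T$ unchanged, and every row $u$ of $MB$ now satisfies $\|u\|_\infty\le\|u\|_2/k$. With $k$-wise independent uniform signs $\xi$ we set
\[
y:=a\bar x+B\xi,\qquad z:=My-c.
\]

\begin{lem}\label{lem:coord}
For each $j$ we have $\E h(z_j)\ge a\,h(\zeta_j)$.
\end{lem}
\pf By \eqref{eq:moments}, $\E z_j^2=a\zeta_j^2+(1-a)c_j^2\ge a\zeta_j^2$. Now apply Lemma~\ref{lem:signs} and the monotonicity of $H$.\fin

\subsection{Phase 3}

For each outcome of $\xi$ we set $x_j:=h'(z_j)\in I$. Thus $x$ minimizes $\Phi$ with its concave part $-\frac12x\T Mx$ linearized at $y$.

\begin{lem}\label{lem:round}
We have $\E[-\Phi(x)]\ge a\cdot\val(\bar x,X)$.
\end{lem}
\pf Since $M\succeq0$, we have $\tfrac12x\T Mx\ge x\T My-\tfrac12y\T My$. So \eqref{eq:dc} gives
\begin{equation}\label{eq:step}
-\Phi(x)\ge\sum_j\big(x_jz_j-\phi(x_j)\big)-\tfrac12y\T My=\sum_jh(z_j)-\tfrac12y\T My.
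\end{equation}
By \eqref{eq:moments}, $\E\,y\T My=a\langle M,X\rangle$. We take expectations and apply Lemmas~\ref{lem:coord} and~\ref{lem:dual}.\fin

\subsection{Algorithm and complexity in summary}

\begin{algorithm}[h]
\caption{Step with fraction $a$}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp} for $(\bar x,X)$.
\State Factorize $aX-a^2\bar x\bar x\T=BB\T$ and split the columns of $B$.
\For{each $\xi$ in a $k$-wise independent sample space}
\State $z:=M(a\bar x+B\xi)-c$
\State Solve $\phi'(x_j)=z_j$ for $j=1,\dots,n$.
\EndFor
\State \Return the point $x$ with the smallest value of $\Phi$.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} The sample space has polynomial size, and $\phi'$ is a monotone rational function, so line 5 is a bisection. All lines take polynomial time.

\paragraph{Accuracy.} In line 5 we round towards zero. An error $\eta$ then lowers $x_jz_j-\phi(x_j)$ by at most $|z_j|\eta$, so the total loss in \eqref{eq:step} can be kept below $\tol/4$. In line 7 we evaluate $\Phi$ to within $\tol/4$. By Lemma~\ref{lem:round}, the output satisfies $-\Phi(\hat x)\ge a\cdot\opt-\tol$. No lower bound on $Q$ was used. This proves Theorem~\ref{thm:main}(b).

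\section{Limits for all methods}

Let $\cL$ be a rational subspace with orthogonal projector $\Pi$, and let $\mu>0$ be rational. We consider the instance
\[
Q:=\Lambda\cdot\mathrm{Id}-\mu\Pi,\qquad c:=0.
\]
It belongs to $\cQ(\lambda,\Lambda)$ if $\mu\le\Lambda+\lambda$. We have $\frac\mu2x\T\Pi x=\max_{z\in\cL}\{x\T z-\|z\|_2^2/(2\mu)\}$. Inserting this into \eqref{eq:dc} and maximizing over $x$ first, we find
\begin{equation}\label{eq:optL}
\opt=\max_{z\in\cL}\ \sum_j\Big(h(z_j)-\frac{z_j^2}{2\mu}\Big).
\end{equation}

\subsection{The centred box}

We prove Theorem~\ref{thm:main}(c). Let $a>r$. By \eqref{eq:r} and continuity, there is a rational $z_0>0$ with $\E h(\sqrt a\,z_0G)<a\,h(z_0)$.

The function $s\mapsto\E h(\sqrt sG)=\E H(sG^2)$ is concave. Let $\kappa>0$ be its slope at $s=az_0^2$. The supremum defining $g_\kappa$ is attained at that point, so
\begin{equation}\label{eq:gap}
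0\le g_\kappa=\E h(\sqrt a\,z_0G)-\kappa az_0^2<a\cdot y_\kappa,\qquad y_\kappa:=h(z_0)-\kappa z_0^2.
\end{equation}
Both $g_\kappa$ and $y_\kappa$ are continuous in $\kappa>0$. Hence $g_\kappa<ay_\kappa$ also holds for a nearby rational $\kappa$, which we fix. Choose $\varepsilon>0$ with $g_\kappa+\varepsilon<a(y_\kappa-\varepsilon)$. Let $\cL\subset\R^n$ come from Lemma~\ref{lem:subspace}, with $Z$ uniform on $\{\pm z_0\}$.

The choice $\mu=1/(2\kappa)$ would already give a hard instance, but possibly one with far too much negative curvature. We remove the excess by padding. For an integer $m$ we define
\[
\cL':=\Big\{\big(z,\underbrace{z/m,\dots,z/m}_{m^3\text{ copies}}\big):z\in\cL\Big\},\qquad\mu:=\frac{1+m}{2\kappa+m/\beta}.
\]
The padded vector has squared norm $(1+m)\|z\|_2^2$. Hence the objective in \eqref{eq:optL}, taken for $\cL'$, equals
\[
\sum_{j=1}^n\big(h(z_j)-\kappa z_j^2\big)+m^3\sum_{j=1}^n\Big(h(z_j/m)-\frac{(z_j/m)^2}{2\beta}\Big).
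\]
The second sum is never positive. If $|z_j|=z_0$ for all $j$, then by \eqref{eq:taylor} the second term is at least $-O(n/m)$. Furthermore,
\[
\mu=\beta+O(1/m)=\Lambda+\lambda_c+O(1/m).
\]
Since $\lambda>\lambda_c$, a large constant $m$ puts the instance into $\cQ(\lambda,\Lambda)$ and gives
\[
\opt\ge(y_\kappa-\varepsilon)n\ \text{ in the Yes case},\qquad\opt\le(g_\kappa+\varepsilon)n\ \text{ in the No case}.
\]
Run an algorithm with fraction $a$ and a small constant $\tol$, and evaluate $\Phi$ approximately at its output. By the choice of $\varepsilon$, this separates the two cases. So $\mathsf P=\mathsf{NP}$.\fin

Remark: We may also take $m=n$. The padded dimension is then $n'=n+n^4$, and the hardness persists for $\lambda=\lambda_c+O(n'^{-1/4})$.

\subsection{The box that is not centred}

We prove Theorem~\ref{thm:off}. Here $b'''(0)=2\tau_F(\rho_+^{-3}-\rho_-^{-3})\neq0$. Hence $\lambda_*<b''(0)$, and the infimum defining $\lambda_*$ is attained at some $x_*\ne0$. The quotient $2b(x_*)/x_*^2$ is an average of the strictly convex function $b''$ over an interval, so $\lambda_*>\min b''$.

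\paragraph{Below the threshold.} Let $\lambda<\lambda'<\lambda_*$ with $\lambda'$ rational. The convex quadratic
\[
K(x):=\tfrac12x\T(Q+\lambda'\cdot\mathrm{Id})x+c\T x
\]
satisfies $K\le\Phi$ on $I^n$. We minimize it over the closed box $\bar I^n$ in polynomial time, and obtain $x$ with $K(x)\le-\opt+\tol$. Choose a constant $C$ with $b(s)\le Cs^2$ on $\bar I/2$, and a rational $a\in(0,1/2]$ with $Ca\le(\lambda'-\lambda)/2$. Since $Q+\lambda\cdot\mathrm{Id}\succeq0$,
\[
\Phi(ax)\le\tfrac{a^2}2x\T(Q+\lambda\cdot\mathrm{Id})x+a\,c\T x+Ca^2\|x\|_2^2\le aK(x).
\]
So the fraction $a$ is attainable.

\paragraph{Above the threshold.} Let $\lambda>\lambda_*$, and put $\kappa_*:=1/(2(\Lambda+\lambda_*))$. We have $\phi(x)\ge x^2/(4\kappa_*)$, with equality at $x_*$. Therefore $h(z)\le\kappa_*z^2$, with equality at $z_*:=x_*/(2\kappa_*)\neq0$.

Consider the continuous function $s\mapsto\E h(\sqrt sG)/s$ on $(0,\infty)$. It is everywhere smaller than $\kappa_*$, because $h$ grows only linearly. Its limits at $0$ and $\infty$ are $1/(2\beta)<\kappa_*$ and $0$. So its supremum is smaller than $\kappa_*$. We choose a rational $\kappa<\kappa_*$ that exceeds both this supremum and $1/(2(\Lambda+\lambda))$. Then $g_\kappa=0$.

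Take a rational $z_1$ near $z_*$ with $h(z_1)>\kappa z_1^2$. Let $Z$ equal $z_1$ with probability $p$, and $-pz_1/(1-p)$ otherwise. Then $Z$ is centred. For a small rational $p>0$,
\[
y:=\E\big[h(Z)-\kappa Z^2\big]\ge p\big(h(z_1)-\kappa z_1^2\big)-\frac{\kappa p^2z_1^2}{1-p}>0.
\]
We use Lemma~\ref{lem:subspace} and \eqref{eq:optL} with $\mu:=1/(2\kappa)<\Lambda+\lambda$. For every $\varepsilon>0$ it is $\mathsf{NP}$-hard to distinguish $\opt\ge yn$ from $\opt\le\varepsilon n$. This excludes every positive fraction.\fin

\section{The value of the fraction}

We prove Theorem~\ref{thm:value}. Rescaling $x$ and $\Phi$ changes neither $r$ nor $\Lambda/\lambda_c$. So we may assume
\[
b(x)=-\log(1-x^2),\qquad\lambda_c=2,\qquad\beta=\Lambda+2.
\]

\subsection{Moderate positive curvature}

\begin{lem}\label{lem:four}
If $\Lambda\le4$, then $H'$ is convex on $[0,\infty)$. If $\Lambda>4$, then $H'''(0)<0$.
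\end{lem}
\pf Put $x=h'(z)$ and $q:=\Lambda+2/(1-x^2)\ge\Lambda+2$, so that $z=xq$. With $s:=z^2$ and $y:=1/q$ we have $H'(s)=x/(2z)=y/2$. Eliminating $x$ gives
\[
s=\frac1{y^2}-\frac2y-\frac{2\Lambda}{1-\Lambda y},\qquad y^3\,\frac{d^2s}{dy^2}=6q-4-\frac{4\Lambda^3}{(q-\Lambda)^3}.
\]
The last expression increases with $q$. At $q=\Lambda+2$, which corresponds to $s=0$, it equals
\[
\tfrac12(4-\Lambda)(\Lambda+2)^2.
\]
Since $ds/dy<0$, the second derivatives of $s(y)$ and of its inverse have the same sign. Both claims follow.\fin

Let $\Lambda\le4$. Then $J(s):=H(s)/s=\int_0^1H'(ts)\,dt$ is convex and decreasing. Let $Y$ be any random variable with $S:=\E Y^2>0$ and $\E Y^4\le3S^2$. Jensen's inequality for the probability weight $Y^2/S$ gives
\[
\E h(Y)=S\cdot\E\Big[\frac{Y^2}SJ(Y^2)\Big]\ge S\,J\Big(\frac{\E Y^4}S\Big)\ge S\,J(3S)=\tfrac13H(3S).
\]
This is \eqref{eq:key} with $a=1/3$. Taking $Y=zG/\sqrt3$ shows that $r=1/3$. The moment condition also holds for every affine function of $4$-wise independent uniform signs. So the method works with $a=1/3$ and $k=4$. This proves part (a).

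For $\Lambda>4$, the terms of orders two and four cancel in
\[
\E h(zG/\sqrt3)-\tfrac13h(z)=\frac{H'''(0)}6\Big(\frac{15}{27}-\frac13\Big)z^6+O(z^8).
\]
This is negative for small $z$. By Lemma~\ref{lem:r}, $r<1/3$, which is part (b).

\subsection{Large positive curvature}

Put $w(x):=b(x)-x^2\ge x^4/2$ and
\[
f(y):=\tfrac\beta2y^2-h(\beta y)=\min_{|x|<1}\big\{w(x)+\tfrac\beta2(x-y)^2\big\}.
\]
The inequality in \eqref{eq:r}, at $z=\beta y$, is equivalent to
\begin{equation}\label{eq:f}
\E f(\sqrt a\,yG)\le a\,f(y).
\end{equation}
The definition of $f$ gives $\frac\beta2(|y|-1)_+^2\le f(y)\le\frac\beta2y^2$, and $f\le w$ on $(-1,1)$. Distinguishing $|x|\ge|y|/2$ from $|x|<|y|/2$ gives $f(y)\ge y^4/32$ for $|y|\le2$. We fix $\eta\in(0,1/2)$ and let $\beta\to\infty$.

\paragraph{Upper bound on $r$.} Take $y:=1-\eta$ and $a:=(1+\eta)^3/(2y^2\log\beta)$. The event $\sqrt a\,y|G|\ge1+\eta$ has probability $\beta^{-1/(1+\eta)+o(1)}$, and on it $f(\sqrt a\,yG)\ge\beta\eta^2/2$. So the left-hand side of \eqref{eq:f} tends to infinity. The right-hand side is at most $a\,w(y)\to0$. Hence $r<a$ for large $\beta$.

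\paragraph{Lower bound on $r$.} Take $a:=(1-\eta)^3/(2(1+\eta)^2\log\beta)$. There is a constant $C=C(\eta)$ with $f(t)\le Ct^4$ for $|t|\le1-\eta$, and $f(t)\le C\beta t^4$ for all $t$. We verify \eqref{eq:f} for large $\beta$ in three ranges.

For $0<y\le1+\eta$, the left-hand side is at most
\[
Ca^2y^4\Big(3+\beta\,\E\Big[G^4\,;\,|G|>\frac{1-\eta}{(1+\eta)\sqrt a}\Big]\Big)=Ca^2y^4\big(3+o(1)\big),
\]
because the truncated moment is $\beta^{-1/(1-\eta)+o(1)}$. This is eventually below $ay^4/32\le af(y)$.

For $1+\eta\le y\le17$, the left-hand side is $O(\beta a^2)$, whereas $af(y)\ge a\beta\eta^2/2$.

For $y\ge17$ we return to $h$. We have $w(x)\le x^2/6$ for $|x|\le1/2$. Testing the definition of $h$ with $|x|=\min\{|t|,1/2\}$ therefore gives $h(\beta t)\ge\frac\beta5\min\{t^2,|t|\}$. The event $|G|\ge1$ has probability above $0.3$. So, once $\sqrt a\le0.06$,
\[
\E h(\beta\sqrt a\,yG)\ge0.06\,\beta\min\{ay^2,\sqrt a\,y\}\ge a\beta y\ge a\,h(\beta y).
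\]

Hence $r\ge a$ for large $\beta$. Letting $\eta\searrow0$ in both bounds gives $2r\log\beta\to1$, which is part (c).\fin

\section{Outlook}

For a centred box, the best attainable fraction of the optimal decrease is $1$ up to the convexity threshold and $r$ beyond it. For a box that is not centred, we have located the threshold $\lambda_*$ at which constant fractions cease to be attainable. We have not determined the best fraction between $\min b''$ and $\lambda_*$, nor what happens at $\lambda_*$ itself.

The method is a theoretical one. It solves a problem in $O(n^2)$ variables, and the exponent of its sample space depends on $r-a$, except in the range of Theorem~\ref{thm:value}(a). It would be useful to know whether the fraction $1/3$ can be reached with Newton systems of size $n\times n$ only, as in the convex case.

\end{document}
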